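\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\fl}{\operatorname{flexp}}
\newcommand{\qdot}{\textbf{qdot}}
\newcommand{\dotp}{\bm{x}^{\intercal}\bm{y}}
\newcommand{\out}{\bm{\tilde{k}}(\bm{x},\bm{y};\theta)}
\newcommand{\Nb}{N_{bins}}

\title{Qdot Revisited: A Short Proof of the Error Bound\\ for the Quantized Dot Product Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantized dot product kernel \qdot{} of Diffenderfer, Osei-Kuffuor, and Menon sorts the $n$ products of a dot product into bins by exponent, then assigns each bin a precision or omits it. Their main theorem bounds the relative error by $\Nb\varepsilon$, where $\varepsilon$ is the tolerance and $\Nb$ counts the nonempty bins. It requires that the precision rule be defined on every bin and that no product have a larger exponent than the dot product, and its proof rounds each product once and adds exactly. In the same setting, we prove this bound with one chain of inequalities and one summation, using no lemmas. The same chain allows $\Nb$ to be replaced by $4\lceil\log_2 n\rceil+1$. If conversions and additions are also rounded to nearest, without overflow or underflow, then the constant $\Nb$ can fail, and we prove the bound with $8n+\Nb^2$ in its place.
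\end{abstract}

\noindent\textbf{Key words.} Mixed precision, rounding error analysis, dot product, exponent binning

\section{Introduction}
\label{sec:introduction}
Small terms of a sum need fewer correct digits than large ones. Many mixed precision algorithms exploit this by letting the data decide which floating point format is used where; see the survey of Higham and Mary \cite{higham2022mixed}. Such an algorithm comes with a rule for choosing formats, and a user must be able to verify that the rule delivers the requested accuracy.

For the dot product, a rule of this kind was given by Diffenderfer, Osei-Kuffuor, and Menon \cite{qdot2021,qdot2022}.\footnote{All theorem numbers and comparisons refer to the preprint \cite{qdot2021}. We have not compared our proof with the text of the journal version \cite{qdot2022}.} Their main result \cite[Theorem~3.5]{qdot2021} states that the resulting kernel, \qdot, has relative error at most $\tau=O(\varepsilon)$ when no product has a larger exponent than the dot product. The proof yields $\tau=\Nb\varepsilon$ in a model where each product is rounded once and additions are exact. It has three stages. An absolute bound is derived for arbitrary precisions \cite[Theorem~3.2]{qdot2021} and converted to a relative bound \cite[Theorem~3.3]{qdot2021}. A condition on each summand is then solved for the required number of mantissa bits, which is matched to the available formats.

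We know of no other proof of that theorem. The closest analysis is by Graillat, J\'ez\'equel, Mary, and Molina \cite{graillat2024}, who split the entries of a sparse matrix into buckets by magnitude and bound the error of the matrix-vector product; see also \cite{khan2023}. Their analysis includes rounded additions. However, it concerns a different rule, which does not use the sizes of the buckets, and its constant involves the squares of those sizes.

In this paper, we prove the bound $\Nb\varepsilon$ in a single stage, under the hypotheses and in the model of \cite{qdot2021}. Two observations suffice. First, the four cases of the precision rule all imply the same inequality: a bin receives more mantissa bits than its score. Second, the exponent of a bin cancels when the score is subtracted from it, so the error in one product is bounded in terms of the size of its bin, whatever its exponent or format. The rounding model and the idea of allowing each bin an error of $\varepsilon$ are those of \cite{qdot2021}, and we introduce no new tool. The simplification is that both intermediate theorems and the step of solving for the precision are no longer needed.

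Section~\ref{sec:qdot} describes the kernel and gives the proof (Theorem~\ref{thm:main}). It continues with two supplements on which that proof does not depend: a constant logarithmic in $n$, and a bound for fully rounded arithmetic. Section~\ref{sec:tightness} tests the bounds against two explicit examples. We begin by fixing notation.

\subsection{Notation}
\label{sec:notation}
The inputs $\bm{x}$ and $\bm{y}$ are arrays of length $n$ in one of the IEEE formats \texttt{half}, \texttt{single}, and \texttt{double}. These formats have $m_{half}=10$, $m_{single}=23$, and $m_{double}=52$ mantissa bits, and $\mu$ is the number of mantissa bits of the inputs. (Counting the implicit bit as well would change none of the arguments.) We put $z_i=x_iy_i$ and discard the indices with $z_i=0$. For $t\neq0$, the exponent function of \cite{qdot2021} is $\fl(t)=\lfloor\log_2|t|\rfloor$ if $|t|\geq1$ and $\fl(t)=\lceil\log_2|t|\rceil$ if $|t|<1$. Thus $\fl(t)$ is an integer with
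\begin{equation}
2^{\fl(t)-1}<|t|<2^{\fl(t)+1}. \label{eq:flexp}
\end{equation}
The usual exponent $\lfloor\log_2|t|\rfloor$ also satisfies \eqref{eq:flexp}, and our results hold with either definition. The smallest and largest of the values $\fl(z_i)$ are $e_{\min}$ and $e_{\max}$.

\section{QDOT: Kernel and Error Analysis}
\label{sec:qdot}
The kernel has a computation phase, which evaluates given bins at given precisions, and a parameter selection phase, which chooses the precisions. We recall both from \cite{qdot2021}.

\subsection{Computation Phase}
\label{sec:computation}
Fix disjoint intervals $(\ell_k,u_k]$, $1\leq k\leq p$, that have integer endpoints and cover $[e_{\min},e_{\max}]$. Their widths are arbitrary.

\begin{definition}
The $k$th \textbf{exponent bin} is $B_k=\{i:\ell_k<\fl(z_i)\leq u_k\}$. Its cardinality is $M_k$, and $\Nb$ is the number of bins with $M_k>0$.
\end{definition}

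Given parameters $\theta=\{B_k,\pi_k\}_{k=1}^p$, the kernel converts the entries indexed by $B_k$ to the format $\pi_k$ and forms their dot product in that format. A bin with $\pi_k=\texttt{perforate}$ contributes zero. The contributions are added in the input format to give the output $\out$. Let $m_k$ be the number of mantissa bits of $\pi_k$, with $m_k=0$ for a perforated bin. The analysis in \cite{qdot2021} models this computation as follows; see equation (3.3) there.

\begin{assumption}
\label{assmp:model}
The output is $\out=\sum_i\hat z_i$, where $|\hat z_i-z_i|\leq2^{-m_k}|z_i|$ for $i\in B_k$.
\end{assumption}

In other words, each product is rounded once, or replaced by $\hat z_i=0$ if it is perforated, and the additions are exact.

\subsection{Parameter Selection Phase}
\label{sec:selection}
For a tolerance $\varepsilon>0$, the \emph{score} of a nonempty bin is the integer
\begin{equation}
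\sigma_k=\lceil\log_2M_k\rceil+u_k-e_{\max}-\lfloor\log_2\varepsilon\rfloor+1, \label{eq:score}
\end{equation}
and its precision is
\begin{equation}
\pi_k=\begin{cases}
\texttt{perforate} & \text{if } \sigma_k<0,\\
\texttt{half} & \text{if } 0\leq\sigma_k<m_{half}\leq\mu,\\
\texttt{single} & \text{if } m_{half}\leq\sigma_k<m_{single}\leq\mu,\\
\texttt{double} & \text{if } m_{single}\leq\sigma_k<m_{double}\leq\mu.
\end{cases} \label{eq:rule}
\end{equation}
The rule is undefined for $\sigma_k\geq\mu$. Here, as in \cite{qdot2021}, the hypothesis that it determines the precisions excludes that case. The next result is \cite[Theorem~3.5]{qdot2021}, with the value of $\tau$ obtained there written out.

\begin{theorem}
\label{thm:main}
Suppose that $e_{\max}\leq\fl(\dotp)$ and that \eqref{eq:rule}, with tolerance $\varepsilon$, determines the precision of every nonempty bin. Then, under Assumption~\ref{assmp:model},
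\[
\bigl|\dotp-\out\bigr|\leq\Nb\,\varepsilon\,|\dotp|.
\]
\end{theorem}

\begin{proof}
Let $i\in B_k$. We have $|z_i|<2^{u_k+1}$ by \eqref{eq:flexp}, and $m_k\geq\sigma_k+1$ in every case of \eqref{eq:rule}. Hence
\begin{equation}
|\hat z_i-z_i|
\;\leq\;2^{u_k+1-m_k}
\;\leq\;2^{u_k-\sigma_k}
\;=\;\frac{2^{\lfloor\log_2\varepsilon\rfloor}\,2^{e_{\max}-1}}{2^{\lceil\log_2M_k\rceil}}
\;\leq\;\frac{\varepsilon\,|\dotp|}{M_k}, \label{eq:chain}
\end{equation}
where the equality is \eqref{eq:score} and the last step uses $2^{e_{\max}-1}\leq2^{\fl(\dotp)-1}<|\dotp|$. Now sum over the $M_k$ indices in each of the $\Nb$ nonempty bins.
\end{proof}

The proof uses the strictness of the inequality $\sigma_k<m_k$, which is worth one bit and is not used in \cite{qdot2021}. This bit replaces the estimate $|\dotp|\geq2^{\fl(\dotp)}$ of the original proof. That estimate is true for the usual exponent, which appears to be the one intended, but fails for the printed definition of $\fl$, for example at $\dotp=3/4$. With the usual exponent, the last step of \eqref{eq:chain} gains a factor of two and gives $\tau=\Nb\varepsilon/2$. Integer endpoints are only a convenience: for real $u_k$, replace $u_k$ and $\sigma_k$ in the proof by their floors, which have the same difference.

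The constant $\Nb$ depends on the data. Summing \eqref{eq:chain} differently gives a constant that depends only on $n$.

\begin{corollary}
\label{cor:log}
Under the hypotheses of Theorem~\ref{thm:main}, including Assumption~\ref{assmp:model},
\[
\bigl|\dotp-\out\bigr|\leq\bigl(4\lceil\log_2n\rceil+1\bigr)\,\varepsilon\,|\dotp|.
\]
\end{corollary}

\begin{proof}
Put $\Delta=\varepsilon|\dotp|$ and $r_k=2^{u_k+1-m_k}$. By \eqref{eq:chain}, each product in $B_k$ has error at most $r_k$, and $M_kr_k\leq\Delta$. The bins with $r_k\leq\Delta/n$ therefore contribute at most $\Delta$ in total. Every other nonempty bin contributes at most $\Delta$ and has $r_k$ in $(\Delta/n,\Delta]$, an interval that contains at most $\lceil\log_2n\rceil$ powers of two. Each power belongs to at most four bins, because the $u_k$ are distinct and $m_k$ has four possible values.
\end{proof}

\subsection{Implementation in Fully Rounded Arithmetic}
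\label{sec:rounded}
An implementation also rounds the conversions and the additions, which Assumption~\ref{assmp:model} leaves out. We show that the conclusion $\tau=O(\varepsilon)$ survives with a larger constant. The only extra ingredient is a summation bound of Jeannerod and Rump \cite{jeannerod2013}. The lemma and its inductive proof are theirs, and we include the proof to keep the paper self-contained.

\begin{lemma}
\label{lem:sum}
Let $a_1,\dots,a_j$ belong to a format with $m$ mantissa bits, and let $\rho=2^{-m}$. If they are added in that format, in any order, with rounding to nearest and no overflow, then the error is at most $(j-1)\rho\sum_i|a_i|$.
\end{lemma}

\begin{proof}
The case $j=1$ is trivial. Otherwise the last addition combines computed sums $a$ and $b$ of $j_1$ and $j_2$ terms, whose absolute values total $A$ and $B$. By induction, their errors are at most $(j_1-1)\rho A$ and $(j_2-1)\rho B$, so
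\[
|a|\leq A+(j_1-1)\rho A,\qquad |b|\leq B+(j_2-1)\rho B.
\]
It suffices to bound the absolute error $\delta$ of the last addition by $\rho(j_2A+j_1B)$. Since $a$ and $b$ are themselves candidates for the rounded sum, $\delta\leq\min\{|a|,|b|\}$. If $B\leq\rho A$, then $\delta\leq|b|\leq j_2B\leq\rho j_2A$, and the case $A\leq\rho B$ is symmetric. In the remaining case $\rho A<B$ and $\rho B<A$, so $\delta\leq\rho(|a|+|b|)\leq\rho(j_2A+j_1B)$.
\end{proof}

\begin{theorem}
\label{thm:rounded}
Suppose that $e_{\max}\leq\fl(\dotp)$ and that \eqref{eq:rule}, with tolerance $\varepsilon$, determines the precision of every nonempty bin. In place of Assumption~\ref{assmp:model}, let every conversion, multiplication, and addition of the computation phase be rounded to nearest, without overflow or underflow. Then, for any order of summation within and across the bins,
\[
\bigl|\dotp-\out\bigr|\leq\bigl(8n+\Nb^2\bigr)\,\varepsilon\,|\dotp|.
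\]
\end{theorem}

\begin{proof}
Put $\Delta=\varepsilon|\dotp|$ and, for each nonempty bin, $\rho_k=2^{-m_k}$ and $S_k=\sum_{i\in B_k}|z_i|$. Only the first step of \eqref{eq:chain} uses Assumption~\ref{assmp:model}, and the other steps give
\[
\rho_kS_k\leq M_k2^{u_k+1-m_k}\leq\Delta.
\]
Let $s_k$ and $\hat s_k$ be the exact and computed dot products of bin $k$. If the bin is not perforated, each computed product $w_i$ carries three roundings of relative size at most $\rho_k\leq2^{-10}$. Thus $|w_i-z_i|\leq4\rho_k|z_i|$ and $|w_i|\leq2|z_i|$, and Lemma~\ref{lem:sum} yields
\[
|\hat s_k-s_k|\leq4\rho_kS_k+2(M_k-1)\rho_kS_k\leq4M_k\Delta.
\]
For a perforated bin, $|\hat s_k-s_k|\leq S_k\leq\Delta$. The errors within the bins therefore total at most $4n\Delta$.

The $\hat s_k$ are representable in the input format, and $\rho=2^{-\mu}$ satisfies $\rho\leq\rho_k$. By Lemma~\ref{lem:sum}, adding them causes a further error of at most
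\[
\Nb\,\rho\sum_k|\hat s_k|\leq\Nb\,\rho\Bigl(\sum_kS_k+4n\Delta\Bigr)\leq\Nb^2\Delta+4n\Nb\,\rho\Delta.
\]
Finally $\Nb\,\rho\leq1$, since a nonzero product of two \texttt{half}, \texttt{single}, or \texttt{double} numbers has at most $80$, $554$, or $4196$ possible exponents, respectively.
\end{proof}

\section{Tightness of the Error Bounds}
\label{sec:tightness}
Both examples use \texttt{double} inputs, intervals of width one, and $\bm{y}=(1,\dots,1)$. All entries of $\bm{x}$ are at least $1$, so the two definitions of the exponent agree and $e_{\max}\leq\fl(\dotp)$.

The first example shows that the short proof loses little. Take $\varepsilon=2^{-20}$, $c=2-2^{-52}$, and an integer $1\leq J\leq100$. Let $\bm{x}$ have one entry $2^{J+22}$ and, for each $j=0,\dots,J-1$, exactly $2^j$ entries equal to $c\,2^{J-j}$. Then $n=2^J$ and $\Nb=J+1$. The top bin has score $21$ and is computed exactly in \texttt{single}. Every other nonempty bin has score $j+(J-j)-(J+22)+20+1=-1$ and is perforated. The relative error is
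\[
\frac{Jc}{2^{22}+Jc}>0.49\,J\varepsilon=0.49\,(\Nb-1)\,\varepsilon=0.49\,\varepsilon\log_2n.
\]
On this family, Theorem~\ref{thm:main} and Corollary~\ref{cor:log} are both sharp up to an absolute constant.

The second example shows that the constant $\Nb$ needs Assumption~\ref{assmp:model}. Take $\varepsilon=2^{-26}$, and let $\bm{x}$ consist of one entry $2^{30}$ and $2^{12}$ ones. The two bins have scores $27$ and $9$, so they are assigned \texttt{double} and \texttt{half}. When the ones are added from left to right in \texttt{half}, with ties rounded to even, the sum stagnates at $2^{11}$. The absolute error is then $2048$, whereas $\Nb\,\varepsilon\,|\dotp|<33$. This example concerns accumulation in the format of the bin, as in Section~\ref{sec:computation}. The GPU code of \cite{qdot2021} accumulates its \texttt{half} bins in \texttt{single}.

\section{Conclusion}
Under the hypotheses and in the arithmetic model of \cite{qdot2021}, each product in a bin of size $M_k$ has error at most $\varepsilon|\dotp|/M_k$, and the main theorem on \qdot{} follows by addition. The same estimate gives a constant logarithmic in $n$ and, with the lemma of Jeannerod and Rump, a bound for fully rounded arithmetic without overflow or underflow. We have not tried to optimize the constant in the latter bound.

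\end{document}
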